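# Dictionary Learning for Measure-Valued Data without a Fixed Base Measure: Universality and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein dictionary learning represents probability measures as barycenters of a few learned atoms. Its linearization at a fixed base measure generalizes at a polynomial rate. We show that this guarantee is lost both in the original nonlinear model and when the base measure is learned. For the nonlinear model on $[0,1]^d$, with $d\ge2$ and at least three atoms, the worst-case generalization error has exact order $(\log n)^{-2/d}$. The lower bound holds for unpenalized empirical risk minimization, and for every estimator when codes have about $\log_2 n$ bits per coordinate. It follows from a universality theorem: as the weights vary, the barycenters of three smooth measures can follow any continuous curve in a cube of measures of arbitrarily large dimension. For the linearized model with a learned base measure, $d\ge3$ and at least two atoms, no estimator has worst-case excess risk tending to zero. A polynomial rate is recovered by learning one coupling of the atoms and measuring error in Wasserstein distance.

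## 1 Introduction

*Wasserstein dictionary learning (WDL)* [16, 15] compresses measure-valued data by learning $m$ atoms and encoding each datum by the weights of a nearby barycenter. Mallery, Aeron and Murphy [13] recently proposed *linearized WDL (LWDL)*, which works with the optimal transport maps from a fixed base measure $\rho$ to the data. They proved generalization bounds that decay polynomially in the number $n$ of observed measures. Their work leaves two basic statistical questions open. How many samples does the nonlinear model need? And can $\rho$, which visibly shapes the learned atoms, be learned as well?

Codes have only $m$ coordinates, so one might expect polynomial rates in both cases. We show that neither case has one. Our results are the following.

1). **Universality.** The barycenters of three smooth atoms can follow any prescribed curve in a high-dimensional cube of measures (Theorem 3.1).

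2). **The rate of WDL.** For $d\ge2$ and $m\ge3$, the worst-case generalization error is of order $(\log n)^{-2/d}$. Accuracy $\varepsilon$ therefore takes a number of samples exponential in $\varepsilon^{-d/2}$ (Theorem 4.1).

3). **The base measure cannot be learned.** For $d\ge3$ and $m\ge2$, the minimax excess risk of LWDL with a learned base measure is bounded below independently of $n$ (Theorem 4.2).

4). **Where polynomial rates survive.** They hold for WDL when $d=1$ or $m\le2$. They also hold for a learned base measure if codes lie in the simplex and reconstructions are scored in $W_2$ (Proposition 4.3).

| Model | Setting | Worst-case generalization error |
|---|---|---|
| LWDL, fixed regular base | all $d,m$ | polynomial [13] |
| WDL | $d=1$ or $m\le2$ | polynomial |
| WDL | $d\ge2$, $m\ge3$ | of order $(\log n)^{-2/d}$ |
| LWDL, learned base | $d\ge3$, $m\ge2$ | no decay |

## 2 Models and Related Work

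### 2.1 Notation and Background

Let $\Omega=[0,1]^d$, and let $W_2$ be the Wasserstein distance for the cost $\|x-y\|^2$. A measure in $\mathcal P(\Omega)$ is *smooth* if it has a strictly positive $C^\infty$ density. Smooth measures are dense in the compact space $(\mathcal P(\Omega),W_2)$. For absolutely continuous (a.c.) $\rho$, the optimal map from $\rho$ to $\mu$ is $T_{\rho\to\mu}$.

Given $\mathcal V=(\nu_1,\dots,\nu_m)$ and $\lambda$ in the simplex $\Delta^{m-1}$, let $\mathrm{Bar}(\lambda,\mathcal V)$ be the set of minimizers of $\mu\mapsto\sum_j\lambda_jW_2^2(\mu,\nu_j)$. For a.c. atoms it has one element, $\mu_{\lambda,\mathcal V}$.

The data $\mu_1,\dots,\mu_n$ are drawn independently from $\Theta\in\mathcal P(\mathcal P(\Omega))$ and are observed exactly. Estimators may be randomized. Appendix A lists the standard facts we use.

### 2.2 Nonlinear and Linearized Models for WDL

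**WDL.** A *dictionary* is a tuple $\mathcal V$ of $m$ a.c. measures on $\Omega$, so each code determines one reconstruction. A *penalty* is a lower semicontinuous function $g:\Delta^{m-1}\to[0,\infty)$. The loss and the risks are

$$
h^g(\mu,\mathcal V)=\min_{\lambda\in\Delta^{m-1}}W_2^2(\mu,\mu_{\lambda,\mathcal V})+g(\lambda),
$$

$$
R^g_\Theta(\mathcal V)=\mathbb E_{\mu\sim\Theta}\,h^g(\mu,\mathcal V),\qquad R^g_n(\mathcal V)=\frac1n\sum_{i=1}^nh^g(\mu_i,\mathcal V).
$$

Besides $g\equiv0$, we consider the penalty $g_b$ that equals $0$ on $\Lambda_b=\Delta^{m-1}\cap2^{-b}\mathbb Z^m$ and $d$ elsewhere. Since $W_2^2\le d$, it simply restricts codes to $b$ binary digits per coordinate.

**LWDL with a learned base.** For a.c. $\rho\in\mathcal P_2(\mathbb R^d)$ and $\mathcal T=(T_1,\dots,T_m)\in L^2(\rho;\mathbb R^d)^m$, the objective of [13] is

$$
L^c_\Theta(\rho,\mathcal T)=\mathbb E_{\mu\sim\Theta}\Big[\min_{\lambda\in\mathbb R^m_{\ge0}}\tfrac12\Big\|T_{\rho\to\mu}-\sum_j\lambda_jT_j\Big\|_{L^2(\rho)}^2+c\|\lambda\|_1\Big].
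$$

We let the estimator choose both $\rho$ and $\mathcal T$.

**Coupling dictionaries.** For $\gamma\in\mathcal P(\Omega^m)$, let $\gamma_\lambda$ be the law of $\sum_j\lambda_jX_j$ when $(X_1,\dots,X_m)\sim\gamma$. Define

$$
\tilde h^g(\mu,\gamma)=\min_{\lambda\in\Delta^{m-1}}W_2^2(\mu,\gamma_\lambda)+g(\lambda).
$$

A version with $m=2$ appears in [12].

### 2.3 Related Work

The closest work is [13]. For a fixed base with density bounded above and below, it bounds the excess risk of every empirical minimizer by $O(n^{-1/2})$ when $d=1$ and by $O(n^{-2/(3d)})$ when $d>1$. Polynomial bounds for dictionaries in Euclidean and Hilbert spaces appear in [14, 18, 9]. All of these use a decoder that is linear in the code and an embedding that is fixed in advance. We know of no earlier generalization rate for nonlinear WDL or for a learned base. The representational capacity of barycentric models is studied in [20].

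Carlier, Delalande and Mérigot [5] prove Hölder stability of barycenters under quantitative regularity of the atoms. By perturbing a configuration with several barycenters, they also show that no uniform stability in the atoms holds in general. Our construction starts from such a configuration too. It then keeps the atoms fixed and prescribes the entire path taken as the weights vary. Three planar measures are also known to give hard computational problems [2].

Several of our tools are borrowed. Separating scales to make transport lexicographic goes back to [6]. Covering transport maps through their convex potentials is the strategy of [13]. Lemma C.1 is related to the gradient estimates in [7] and [8, Proposition 4.1]. Our bounds for arbitrary estimators end with the usual no-free-lunch argument [17].

## 3 Universality of Three-Atom Dictionaries

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega=e^{i\pi/3}$ and $\mathbb U=\{1,\omega^2,\omega^4\}$. For $\lambda\in\Delta^2$ and $\vartheta\in[0,1]$, define a mixture of two triangles:

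$$
\beta_{\lambda,\vartheta}=\frac13\sum_{u\in\mathbb U}\Big[\vartheta\,\delta_{u(\lambda_1+\lambda_2\omega)}+(1-\vartheta)\,\delta_{u(\lambda_1+\lambda_2\bar\omega)}\Big].
$$

Let $d\ge2$ and let $K$ be the $d$-th power of a positive integer. Divide $\Omega$ into $K$ equal cubes with centers $o_k$, and put $\iota_k(z)=o_k+\frac{K^{-1/d}}{30}(\operatorname{Re}z,\operatorname{Im}z,0,\dots,0)$. We obtain a $K$-dimensional cube of measures

$$
\beta^K_{\lambda,s}=\frac1K\sum_{k=1}^K(\iota_k)_\#\beta_{\lambda,s_k},\qquad s\in[0,1]^K.
$$

Write $t(\lambda)=\lambda_2/(\lambda_1+\lambda_2)$ and $\Delta_\tau=\{\lambda\in\Delta^2:\min_j\lambda_j\ge\tau\}$.

**Theorem 3.1.** *Let $\theta:[0,1]\to[0,1]^K$ be any continuous curve. There are triples $\mathcal V_\tau$ of smooth measures, for $0<\tau\le1/4$, with the following properties.*

1. *For every $\lambda\in\Delta_\tau$, we have $W_2\big(\mu_{\lambda,\mathcal V_\tau},\beta^K_{\lambda,\theta(t(\lambda))}\big)\le\tau$.*
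2. *If $\tau\to0$ and $\lambda^\tau\to\lambda\in\Delta^2$ along a sequence, then every limit point of $\mu_{\lambda^\tau,\mathcal V_\tau}$ equals $\beta^K_{\lambda,s}$ for some $s\in[0,1]^K$.*

The curve may fill the cube, or it may visit a chosen list of vertices and little else. Three atoms can therefore store an arbitrarily long lookup table. The proof is in Appendix B.

## 4 Generalization Error Bounds

The results of this section are proved in Appendix C.

**Theorem 4.1.** *Let $d\ge2$, $m\ge3$ and $n\ge2$. There are constants $c_d,C_d>0$, depending only on $d$, such that the following hold.*

1. *For every penalty $g$ and every $\Theta$,*
$$
\mathbb E\sup_{\mathcal V}\big|R_n^g(\mathcal V)-R^g_\Theta(\mathcal V)\big|\le C_d(\log n)^{-2/d}.
$$
2. *There is a finitely supported $\Theta$ with $\inf_{\mathcal V}R^0_\Theta(\mathcal V)=0$ such that, for every sample and every $\xi>0$, some dictionary of smooth atoms satisfies*
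$$
R_n^0(\mathcal V)\le\xi\qquad\text{and}\qquad R^0_\Theta(\mathcal V)\ge c_d(\log n)^{-2/d}.
$$
3. *Let $b\ge4+\log_2n$ be an integer. For every estimator $\hat{\mathcal V}$ there is a finitely supported $\Theta$ with*
$$
\inf_{\mathcal V}R_\Theta^{g_b}(\mathcal V)=0\qquad\text{and}\qquad\mathbb E\,R^{g_b}_\Theta(\hat{\mathcal V})\ge c_d(mb)^{-2/d}.
$$

Part 1 bounds the excess risk of approximate empirical minimizers, and part 2 shows that this bound is sharp. Neither bound depends on $m$. Taking $b=4+\lceil\log_2n\rceil$ in part 3 gives, for fixed $d$ and $m$,

$$
\sup_g\ \inf_{\hat{\mathcal V}}\ \sup_\Theta\ \Big(\mathbb E\,R^g_\Theta(\hat{\mathcal V})-\inf_{\mathcal V}R^g_\Theta(\mathcal V)\Big)\asymp(\log n)^{-2/d}.
$$

Learning the base measure of the linearized model is harder still.

**Theorem 4.2.** *Let $d\ge3$ and $m\ge2$. There is $\kappa_m>0$, depending only on $m$, with the following property. For every $c\in[0,\kappa_m]$, every $n$ and every estimator $(\hat\rho,\hat{\mathcal T})$, there exist a finitely supported $\Theta$, a smooth $\rho$, and a tuple $\mathcal T$ of $m$ unit-norm optimal transport maps from $\rho$ such that*

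$$
\mathbb E\,L^c_\Theta(\hat\rho,\hat{\mathcal T})-L^c_\Theta(\rho,\mathcal T)\ge\kappa_m.
$$

The estimator here may use any a.c. base and any atoms in $L^2(\hat\rho)$. Our last result is positive.

**Proposition 4.3.** *For all $d,m\ge1$, every penalty $g$ and every $\Theta$,*

$$
\mathbb E\sup_{\gamma\in\mathcal P(\Omega^m)}\Big|\frac1n\sum_{i=1}^n\tilde h^g(\mu_i,\gamma)-\mathbb E_{\mu\sim\Theta}\,\tilde h^g(\mu,\gamma)\Big|\le C_{d,m}\,n^{-2/(md+4)}.
$$

If $d=1$ or $m\le2$, one coupling of the atoms is optimal for all weights, so the proposition covers WDL. Hence **WDL has a polynomial rate of uniform convergence if and only if $d=1$ or $m\le2$.** Taking $\gamma=(T_1,\dots,T_m)_\#\rho$, with $\Omega$-valued maps, covers linearized synthesis from a learned base.

## 5 Conclusion

Linearizing at a fixed base measure has a statistical benefit as well as a computational one: it reduces the worst-case sample complexity from exponential to polynomial. Optimizing the same objective over the base removes every distribution-free guarantee.

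Our constructions use very small scales. They do not address entropic regularization at a fixed level, or atoms and bases with prescribed density bounds. Two cases remain open. We do not know whether some estimator beats the logarithmic rate for WDL with $g\equiv0$ and codes of unlimited precision. We also do not know whether Theorem 4.2 holds for $d=2$.

## Appendix A: Additional Technical Background

**(F1) Multimarginal formulation [1].** Call a coupling $(X_1,\dots,X_m)$ of compactly supported atoms *optimal* if it minimizes $\mathbb E\sum_{i<j}\lambda_i\lambda_j\|X_i-X_j\|^2$. The barycenters are exactly the laws of $\sum_j\lambda_jX_j$ under optimal couplings. This follows by gluing plans and using

$$
\sum_j\lambda_j\|y-x_j\|^2=\Big\|y-\sum_j\lambda_jx_j\Big\|^2+\sum_{i<j}\lambda_i\lambda_j\|x_i-x_j\|^2.
$$

**(F2) Stability.** On a compact convex domain, the relation $\mu\in\mathrm{Bar}(\lambda,\mathcal V)$ is closed in $(\mu,\lambda,\mathcal V)$, by continuity of $W_2$. Weak limits of optimal plans are optimal [19, Theorem 5.20].

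**(F3) Brenier's theorem [3].** For a.c. $\rho$, we have $T_{\rho\to\mu}=\nabla\psi$ with $\psi$ convex. In particular, $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y$ outside a null set. If $\mu\in\mathcal P([0,1]^D)$, then $\psi$ can be chosen $\sqrt D$-Lipschitz on $\mathbb R^D$ with $\psi(0)=0$.

**(F4) Bronshtein's theorem [4, 10].** Consider the convex $\sqrt D$-Lipschitz functions on $[0,1]^D$ that vanish at $0$. Their covering numbers satisfy $\log\mathcal N(\varepsilon;\|\cdot\|_\infty)\le C_D\varepsilon^{-D/2}$.

**(F5) Kronecker's theorem [11, Chapter 23].** If $\alpha_1,\dots,\alpha_L$ are linearly independent over $\mathbb Q$, then $\{(\alpha_1v,\dots,\alpha_Lv):v\in\mathbb R\}$ is dense in $(\mathbb R/\mathbb Z)^L$.

## Appendix B: Proof of Theorem 3.1

### B.1 Preliminary Discussion

Let $\mathcal A=(\mathrm{Unif}(\mathbb U),\mathrm{Unif}(\omega\mathbb U),\delta_0)$. Its first two measures occupy alternate vertices of a hexagon. Their optimal plans use only the edges of the hexagon, so they are the mixtures of the rotations by $\omega$ and by $\bar\omega$. By (F1),

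$$
\mathrm{Bar}(\lambda,\mathcal A)=\{\beta_{\lambda,\vartheta}:0\le\vartheta\le1\}.\tag{1}
$$

We replace the hexagon by many concentric rings, each free to choose its rotation. A very small third atom sorts the interpolated particles and gives each a label determined by its rank. The three labels in a ring nearly cancel, so a small shift of ranks can reverse every ring. A few marker particles, of negligible total mass, create these shifts at prescribed values of $t(\lambda)$.

### B.2 Technical Lemmas

**Lemma B.1.** *Let $\theta:[0,1]\to[0,1]$ be continuous and $0<\tau\le1/4$. There is a triple $\mathcal V$ of finitely supported measures on $\{|z|\le6\}$, componentwise within $\tau$ of $\mathcal A$ in $W_2$, such that*

$$
W_2\big(\mu,\beta_{\lambda,\theta(t(\lambda))}\big)\le\tau\qquad\text{for all }\lambda\in\Delta_\tau\text{ and }\mu\in\mathrm{Bar}(\lambda,\mathcal V).
$$

*Proof.* We choose large integers $M$ and $N\ge M^2$, and then small numbers $\delta,\eta,\epsilon>0$, in that order and independently of $\lambda$. All constants in $O(\cdot)$ are absolute.

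**Construction.** By uniform continuity, there is an integer-valued step function $q$ with $|q-M\theta|\le2$ and with jumps $e_\ell\in\{\pm1\}$ at points $0<t_1<\dots<t_B<1$. Put

$$
P=3N+B,\qquad b_0=\#\{\ell:e_\ell=-1\}-q(0),\qquad H_\ell(t)=1-\tfrac t2-e_\ell\tau(t-t_\ell).
$$

For $1\le k\le N$, let $r_k=1+\delta^2k$ and $r_k'=1+\delta k$. We require $N\delta\le\tau/4$, and $N\delta<\tau|t_\ell-t_{\ell'}|$ for all $\ell\ne\ell'$. Each atom is uniform on $P$ points:

- $\nu_1$ on the rings $r_k\mathbb U$ and the markers $x_\ell=H_\ell(0)+5ie_\ell$;
- $\nu_2$ on the rings $r'_k\omega\mathbb U$ and the markers $y_\ell=H_\ell(1)+5ie_\ell$;
- $\nu_3$ on the points $w_p=\epsilon(p+i\eta a_p)$ for $1\le p\le P$, with labels

$$
a_p=\begin{cases}N-p,&p\le N,\\ p-N,&N<p\le2N,\\ (1-M/N)(p-2N-b_0),&p>2N.\end{cases}
$$

Fix $\lambda\in\Delta_\tau$, so that $t=t(\lambda)\in[\tau,1-\tau]$. Let $(X_1,X_2,X_3)$ be an optimal coupling and put $Z=(1-t)X_1+tX_2$. The coupling maximizes

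$$
\lambda_1\lambda_2\,\mathbb E\langle X_1,X_2\rangle+\lambda_3(\lambda_1+\lambda_2)\,\mathbb E\langle Z,X_3\rangle.\tag{2}
$$

**Step 1: the law of $(X_1,X_2)$.** The couplings of the three index sets form a polytope that does not depend on $\epsilon$ or $\lambda$. The vertices that do not maximize $\mathbb E\langle X_1,X_2\rangle$ miss its maximum by at least a fixed positive amount. Moreover $\lambda_1\lambda_2\ge\tau^2$, and the second term of (2) tends to zero uniformly as $\epsilon\to0$. For small $\epsilon$, therefore, every maximizer of (2) induces an optimal plan between $\nu_1$ and $\nu_2$.

We identify these plans. The rings, the upper markers and the lower markers form three groups of diameter at most $3$, at mutual distance greater than $3$. Each group has the same mass under $\nu_1$ and $\nu_2$. Mass moved between groups could thus be recoupled within groups at a smaller cost, so none is moved.

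On a group of markers, $x_\ell\mapsto y_\ell$ is a translation, so it is the unique optimal plan. On the rings, $\langle x,y\rangle\le\frac12|x||y|$, with equality exactly at angles $\pm\pi/3$. The integral of $|x||y|$ is maximized only by pairing $r_k$ with $r'_k$. Both conditions can be met at once.

Hence there are $\vartheta_k\in[0,1]$ such that each pair $(r_ku,r_k'u\omega)$, $u\in\mathbb U$, has mass $\vartheta_k/P$, and its complex conjugate has mass $(1-\vartheta_k)/P$.

**Step 2: ranks.** Let *slot* $(u,k)$ be the event that $(X_1,X_2)$ equals $(r_ku,r'_ku\omega)$ or its conjugate. Each marker pair defines one more slot. There are $P$ slots, each of probability $1/P$.

Put $\zeta_k=(1-t)r_k+tr'_k\omega$. On slot $(u,k)$, the variable $Z$ equals $u\zeta_k$ or its conjugate. So $\operatorname{Re}Z$ is constant on every slot, and we call it the slot's *height*. Marker $\ell$ has height $H_\ell(t)$. The other heights are

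$$
\begin{aligned}
(\omega^2,k):&\quad-\tfrac{1+t}2-k\big(t\delta+\tfrac12(1-t)\delta^2\big),\\
(\omega^4,k):&\quad t-\tfrac12+\tfrac k2\big(t\delta-(1-t)\delta^2\big),\\
(1,k):&\quad1-\tfrac t2+k\big(\tfrac12t\delta+(1-t)\delta^2\big).
\end{aligned}
$$

The first family decreases in $k$ and the other two increase. The first lies below the second. The second lies below the third and below all markers, because $\frac32(1-t)-\tau\ge\tau/2>N\delta$.

Together with the upper and the lower markers we have five families. Within each, heights differ by at least some $\gamma>0$ that does not depend on $t$, $\eta$ or $\epsilon$.

The *rank* of a slot is the number of slots whose height is at most its own. The number of markers below $1-t/2$ is

$$
\#\{\ell:e_\ell(t-t_\ell)>0\}=q(t)+b_0+O(1).
$$

At most two markers have height in $[1-t/2,\,1-t/2+N\delta]$. The ranks of $(\omega^2,k)$, $(\omega^4,k)$ and $(1,k)$ are therefore

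$$
N-k+1,\qquad N+k,\qquad2N+k+q(t)+b_0+O(1),
$$

and the last is at least $2N+k$.

**Step 3: labels.** Let $(z,w_p)$ and $(z',w_{p'})$ be values of $(Z,X_3)$ with positive probability. Exchanging $w_p$ and $w_{p'}$ on a small mass cannot increase (2), so

$$
(p-p')\operatorname{Re}(z-z')+\eta(a_p-a_{p'})\operatorname{Im}(z-z')\ge0.
$$

Choose $\eta$ with $20\eta\max_p|a_p|<\gamma$. Since $|\operatorname{Im}(z-z')|\le10$, the inequality $p'<p$ implies $\operatorname{Re}z'<\operatorname{Re}z+\gamma$.

Suppose that $X_3=w_p$ occurs on a slot of rank $j$ and height $\operatorname{Re}z$. The event that $X_3$ has a smaller index has probability $(p-1)/P$. It lies in the slots of height less than $\operatorname{Re}z+\gamma$, of which there are at most $j+5$. Thus $p\le j+6$. The symmetric argument gives $p\ge j-5$.

For $10\le k\le N-10$, using $N\ge M^2$, we conclude that almost surely

$$
a_p=\begin{cases}k+O(1)&\text{on slots }(\omega^2,k)\text{ and }(\omega^4,k),\\ k+M\big(\theta(t)-k/N\big)+O(1)&\text{on slot }(1,k).\end{cases}\tag{3}
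$$

**Step 4: the rotation of each ring.** Fix such a $k$ and suppose $\vartheta_k<1$. Let $E$ be the event that $(X_1,X_2)$ is one of the three conjugate pairs of ring $k$. On $E$, conjugate $X_1$ and $X_2$, and keep $X_3$.

Given $E$, both $X_1$ and $X_2$ are uniform on sets invariant under conjugation, so the marginals are preserved. The quantities $\langle X_1,X_2\rangle$ and $\operatorname{Re}Z$ do not change. Let $A_u$ be the conditional mean of the label on the part of slot $(u,k)$ in $E$. Then (2) changes by a positive multiple of

$$
\sum_{u\in\mathbb U}A_u\operatorname{Im}(u\zeta_k)=M\big(\theta(t)-k/N\big)\operatorname{Im}\zeta_k+O(1).
$$

Here we used (3) and $\sum_{u\in\mathbb U}u=0$. Since $\operatorname{Im}\zeta_k\ge\tau/2$, optimality forces $k/N\ge\theta(t)-O(1/(M\tau))$.

If $\vartheta_k>0$, conjugating the other three pairs gives $k/N\le\theta(t)+O(1/(M\tau))$ in the same way. Together these implications yield

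$$
\frac1N\sum_{k=1}^N\vartheta_k=\theta(t)+O\Big(\frac1{M\tau}\Big).
$$

The law $\mu$ of $\sum_j\lambda_jX_j$ therefore satisfies

$$
W_2^2\big(\mu,\beta_{\lambda,\theta(t)}\big)=O\Big(\frac1{M\tau}+\frac BN+(N\delta)^2+\max_p|w_p|^2\Big).
$$

The same bound holds for the squared distance from each $\nu_j$ to the corresponding measure of $\mathcal A$. Choosing the parameters in the stated order makes it at most $\tau^2$. By (F1), every barycenter arises in this way. ∎

**Lemma B.2.** *Let $B_1,\dots,B_K$ be closed balls of radius $r$ whose centers are at least $5r$ apart. Let $\nu_j=\frac1K\sum_k\nu_{j,k}$ with $\nu_{j,k}\in\mathcal P(B_k)$, for $j=1,2,3$. For every $\lambda\in\Delta^2$, each barycenter of $(\nu_j)_j$ has the form $\frac1K\sum_k\mu_k$ with $\mu_k\in\mathrm{Bar}(\lambda,(\nu_{j,k})_j)$.*

*Proof.* Relabel so that $\lambda_1$ is largest, and take an optimal coupling. For $j=2,3$, let $E_j$ be the event that $X_j$ and $X_1$ lie in different balls. For every $k$,

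$$
\mathbb P(E_j,\ X_1\in B_k)=\mathbb P(E_j,\ X_j\in B_k).
$$

We can therefore redefine $X_j$ on $E_j$, preserving its law, so that it lies in the ball of $X_1$.

Squared distances are at least $9r^2$ between balls and at most $4r^2$ within a ball. The cost thus changes by at most

$$
\sum_{j=2,3}\big(-5\lambda_1\lambda_j+4\lambda_2\lambda_3\big)r^2\,\mathbb P(E_j)\le-r^2\sum_{j=2,3}\lambda_1\lambda_j\,\mathbb P(E_j).
$$

Optimality gives $\lambda_j\mathbb P(E_j)=0$. So the new coupling is optimal and has the same $\sum_j\lambda_jX_j$. Its conditional law on each ball must be optimal for $(\nu_{j,k})_j$, and (F1) concludes the proof. ∎

### B.3 Proof of the Theorem

Apply Lemma B.1 to each coordinate $\theta_k$, push the resulting triple forward by $\iota_k$, and average over $k$. Call the result $\mathcal V'_\tau$. Lemma B.2 applies with $r=K^{-1/d}/5$. It shows that for $\lambda\in\Delta_\tau$, every barycenter of $\mathcal V_\tau'$ is within $\tau/30$ of $\beta^K_{\lambda,\theta(t(\lambda))}$.

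This target is continuous on the compact set $\Delta_\tau$. By (F2) and compactness, every smooth triple close enough to $\mathcal V'_\tau$ satisfies part 1. Choose such a triple $\mathcal V_\tau$ within $\tau$ of $\mathcal V'_\tau$.

As $\tau\to0$, the triples $\mathcal V_\tau$ converge to $\frac1K\sum_k(\iota_k)_\#\mathcal A$. Part 2 now follows from (F2), Lemma B.2 and (1). ∎

## Appendix C: Proofs for the Generalization Error Bounds

### C.1 Preliminary Discussion of Theorems 4.1 and 4.2

The cube in Theorem 3.1 has exponentially many vertices at mutual squared distance of order $K^{-2/d}$. When $K$ is a large multiple of $\log n$, memorizing $n$ of them says little about the rest. This gives the lower bounds in Theorem 4.1. For the matching upper bound, we cover $\mathcal P(\Omega)$ in a metric weaker than $W_2$ in which the loss is still Lipschitz.

For Theorem 4.2, each datum carries a fine pattern along one of $2n$ directions, and each direction has a hidden binary key. A base measure built with knowledge of the keys places all the data near an $m$-dimensional cone. At most scales, no base can do this for both keys of one direction.

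### C.2 Technical Lemmas

For $\mu,\mu'\in\mathcal P([0,1]^D)$, let $d_{\rm cvx}(\mu,\mu')$ be the supremum of $|\int\phi\,d(\mu-\mu')|$ over convex $1$-Lipschitz functions $\phi:\mathbb R^D\to\mathbb R$.

**Lemma C.1.** *For all $\varepsilon>0$, we have $\log\mathcal N(\varepsilon;\mathcal P([0,1]^D),d_{\rm cvx})\le C_D\varepsilon^{-D/2}$.*

*Proof.* Let $S=[0,1]^D$. By (F3), write $\mu$ and $\mu'$ as images of Lebesgue measure on $S$ under $\nabla\psi$ and $\nabla\psi'$. By (F4), it suffices to prove

$$
d_{\rm cvx}(\mu,\mu')\le4D\,\|\psi-\psi'\|_{L^\infty(S)}.
$$

By mollification, we may assume that $\psi$, $\psi'$ and the test function $\phi$ are smooth. The field $V=\nabla\phi\circ\nabla\psi$ satisfies $\|V\|\le1$. Since both Hessians are positive semidefinite,

$$
\operatorname{div}V=\operatorname{tr}\big(D^2\phi(\nabla\psi)\,D^2\psi\big)\ge0.
$$

The divergence theorem then gives $\int_S|\operatorname{div}V|\le2D$. With $f=\psi-\psi'$, convexity of $\phi$ yields

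$$
\int_S\big(\phi(\nabla\psi)-\phi(\nabla\psi')\big)\le\int_S\langle V,\nabla f\rangle=\int_{\partial S}f\,\langle V,\mathbf n\rangle-\int_Sf\operatorname{div}V\le4D\|f\|_{L^\infty(S)}.
$$

Exchanging $\psi$ and $\psi'$ completes the proof. ∎

**Lemma C.2.** *For $\mu,\mu',\nu\in\mathcal P(\Omega)$, we have $|W_2^2(\mu,\nu)-W_2^2(\mu',\nu)|\le4\sqrt d\,d_{\rm cvx}(\mu,\mu')$.*

*Proof.* For $\chi\in C(\Omega)$, the function $\chi^*(x)=\max_{y\in\Omega}(\langle x,y\rangle-\chi(y))$ is convex and $\sqrt d$-Lipschitz. Kantorovich duality reads

$$
W_2^2(\mu,\nu)=\sup_\chi\int\big(\|x\|^2-2\chi^*(x)\big)\,d\mu+\int\big(\|y\|^2-2\chi(y)\big)\,d\nu.
$$

On $\Omega$, we have $\|x\|^2=2\chi_0^*(x)$ with $\chi_0=\|\cdot\|^2/2$. So the first integrand is a difference of two convex $2\sqrt d$-Lipschitz functions. ∎

For the next lemma, put $\kappa=K^{-2/d}/300^2$ and $\Lambda_*=\{\lambda\in\Delta^2:\lambda_1,\lambda_2\in[\frac18,\frac14]\}$.

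**Lemma C.3.** *Let $\lambda\in\Lambda_*$, $s\in\{0,1\}^K$, $\lambda'\in\Delta^2$ and $s'\in[0,1]^K$. Then*

$$
W_2^2\big(\beta^K_{\lambda,s},\beta^K_{\lambda',s'}\big)\ge\frac\kappa K\,\#\{k:s'_k=1-s_k\}.
$$

*If some coordinate of $\lambda'$ vanishes, the left side is at least $\kappa$.*

*Proof.* Consider a cell with $s_k=1$. The case $s_k=0$ follows by conjugation. The support of $\beta_{\lambda,1}$ lies in

$$
O=\{u(a+a'\omega):u\in\mathbb U,\ a,a'>0\}\cap\{|z|<3/4\},
$$

at distance at least $\sqrt3/16>1/10$ from the complement.

The support of $\beta_{\lambda',s_k'}$ misses the three open sectors if $s'_k=0$ or $\lambda'_1\lambda'_2=0$. It lies in $\{|z|\ge\sqrt3/2\}$ if $\lambda'_3=0$. In each case it misses $O$. The supports in other cells are farther away, so all the mass $1/K$ in cell $k$ must move by at least $K^{-1/d}/300$. ∎

We also use Hoeffding's inequality: a Hamming ball of radius $K/4$ contains at most a fraction $e^{-K/8}$ of $\{0,1\}^K$.

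### C.3 Proof of Theorem 4.1

**Part 1.** By Lemma C.2, each function $h^g(\cdot,\mathcal V)-\min g$ is $4\sqrt d$-Lipschitz for $d_{\rm cvx}$. It takes values in $[0,d]$.

By Lemma C.1, partition $\mathcal P(\Omega)$ into $J\le\exp(C_d\varepsilon^{-d/2})$ Borel sets $F_j$, each contained in a ball of radius $\varepsilon$. If $\Theta_n$ is the empirical law of the sample, then

$$
\sup_{\mathcal V}|R^g_n(\mathcal V)-R^g_\Theta(\mathcal V)|\le8\sqrt d\,\varepsilon+d\sum_{j=1}^J|\Theta_n(F_j)-\Theta(F_j)|.
$$

The expectation of the sum is at most $\sum_j\sqrt{\Theta(F_j)/n}\le\sqrt{J/n}$. Take $\varepsilon=(2C_d/\log n)^{2/d}$, so that $J\le\sqrt n$. The claim follows after enlarging $C_d$.

In the remaining parts, we turn a triple into a dictionary of $m$ atoms by repeating its third atom. This does not change its set of barycenters.

**Part 2.** Let $K$ be the smallest $d$-th power with $K\ge16\log(12n)$. Then $nKe^{-K/8}\le1/2$, and $\kappa$ is of order $(\log n)^{-2/d}$.

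Choose $\lambda^s\in\Lambda_*$, for $s\in\{0,1\}^K$, with distinct values $t(\lambda^s)$. Let $\Theta$ be uniform on the measures $\mu^s=\beta^K_{\lambda^s,s}$. Applying Theorem 3.1 to a curve with $\theta(t(\lambda^s))=s$ for every $s$ shows that $\inf R^0_\Theta=0$.

Given a sample, choose instead a curve that satisfies this identity for the sampled $s$, moves only along edges of the cube, and visits at most $nK$ vertices. Let $\mathcal V_\tau$ be the corresponding dictionaries. Then $R^0_n(\mathcal V_\tau)\to0$ as $\tau\to0$.

At least half of all $s$ are at Hamming distance greater than $K/4$ from every visited vertex. For such an $s$ and every $t$,

$$
\#\{k:\theta_k(t)=1-s_k\}\ge K/4-1\ge K/8.
$$

By Theorem 3.1, every limit point of barycenters of $\mathcal V_\tau$ has one of two forms. It is $\beta^K_{\lambda',\theta(t(\lambda'))}$ with $\lambda'$ in the interior of the simplex, or it is $\beta^K_{\lambda',s'}$ with $\lambda'$ on the boundary.

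In both cases, Lemma C.3 puts it at squared distance at least $\kappa/8$ from $\mu^s$. Compactness gives $\liminf_{\tau\to0}h^0(\mu^s,\mathcal V_\tau)\ge\kappa/8$. Hence $\liminf_{\tau\to0}R^0_\Theta(\mathcal V_\tau)\ge\kappa/16$, and a small $\tau$ proves part 2.

**Part 3.** Let $K$ be the smallest $d$-th power with $K\ge8(mb+1)$. Since $|\Lambda_b|\le e^{mb}$, we have $|\Lambda_b|e^{-K/8}\le1/2$.

For $1\le i\le2n$, let

$$
\lambda^i=\big(\tfrac18,\ \tfrac18+i2^{-b},\ \tfrac34-i2^{-b}\big)\in\Lambda_*.
$$

These codes have distinct values $t(\lambda^i)$ and, padded with zeros, lie in $\Lambda_b$. Draw $s^1,\dots,s^{2n}$ independently and uniformly from $\{0,1\}^K$, and let $\Theta$ be uniform on the measures $\beta^K_{\lambda^i,s^i}$. For every draw, Theorem 3.1 gives $\inf R^{g_b}_\Theta=0$.

Fix $i$ and a measure $\nu$, and consider the set of $s\in\{0,1\}^K$ with $W_2^2(\beta^K_{\lambda^i,s},\nu)\le\kappa/16$. By the triangle inequality and Lemma C.3, it has Hamming diameter at most $K/4$. Its probability is thus at most $e^{-K/8}$.

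Condition on the sample and on the estimator's randomness. At least $n$ indices $i$ are unobserved, and for these $s^i$ is still uniform. The dictionary $\hat{\mathcal V}$ has at most $|\Lambda_b|$ reconstructions with codes in $\Lambda_b$. By a union bound, its loss on each unobserved datum exceeds $\kappa/16$ with probability at least $1/2$.

The expected risk, averaged over the draw, is therefore at least $\kappa/64$. Some draw attains this bound, and $\kappa$ is of order $(mb)^{-2/d}$. ∎

### C.4 Proof of Theorem 4.2

Let $G=m!+1$, $Q=8G^{m-2}$ and $\mathbb Z_Q=\{0,\dots,Q-1\}$. Define subsets of $\mathbb Z_Q$ by

$$
E_1=\{\text{multiples of }4\},\qquad E_2=\{\text{odd numbers}\},\qquad E_0=E_1\cup E_2.
$$

For $3\le i\le m$, let $E_i$ be any subset of size $2G^{m-i}$. The proportions $p_i=|E_i|/Q$ are

$$
p_0=\tfrac34,\qquad p_1=\tfrac14,\qquad p_2=\tfrac12,\qquad p_i=\tfrac14G^{2-i}\quad(i\ge3).
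$$

Fix a permutation $\sigma_*$ of $\mathbb Z_Q$ with $\sigma_*(E_2)=\{Q/2,\dots,Q-1\}$. A *key* is an element $\sigma\in\{\mathrm{id},\sigma_*\}$.

Let $e_1,\dots,e_d$ be the standard basis, and let $P=QN$ for a positive integer $N$. For $0<\epsilon\le1$ and a unit vector $w\perp e_1$ with nonnegative coordinates, define

$$
\mu(i,\sigma,w,\epsilon)=\frac1P\sum_{j=0}^{P-1}\delta_{y_j},\qquad y_j=\mathbf 1\big[j\bmod Q\in\sigma(E_i)\big]\,e_1+\frac{\epsilon j}P\,w\ \in\Omega.
$$

Finally, fix positive numbers $\alpha_1,\dots,\alpha_{2n}$ that are linearly independent over $\mathbb Q$. Let $w_\ell$ be the unit vector along $e_2+\alpha_\ell e_3$.

We first show that one base can undo any assignment of keys to directions.

**Lemma C.4.** *For every $\xi>0$, the following holds for all large $N$. Given keys $\sigma_1,\dots,\sigma_{2n}$ and finitely many scales $\epsilon$, there are a smooth $\rho$ and a measurable $J:\Omega\to\mathbb Z_Q$ such that, for all $i$, all $\ell$ and all these scales,*

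$$
\big\|T_{\rho\to\mu(i,\sigma_\ell,w_\ell,\epsilon)}-\mathbf 1[J\in E_i]\,e_1\big\|_{L^2(\rho)}\le\xi+\epsilon.
$$

*Proof.* By (F5), for each $a\in\mathbb Z_Q$ there are $v_a\in\mathbb R$ and integers $k_{\ell,a}$ with

$$
\lfloor\alpha_\ell v_a\rfloor=\sigma_\ell(a)+Q^2k_{\ell,a}\qquad\text{for every }\ell.
$$

Put $u_0=1+2Q\max|k_{\ell,a}|$, where the maximum also runs over the finitely many assignments of keys. Consider the $P$ points

$$
x_{u,a}=uQe_2+v_ae_3,\qquad0\le u<N,\quad a\in\mathbb Z_Q.
$$

The inner product of $x_{u,a}$ with $e_2+\alpha_\ell e_3$ has integer part $Q(u+Qk_{\ell,a})+\sigma_\ell(a)$. For fixed $\ell$ these integers are distinct. If $u_0\le u\le N-u_0$, the number of points with a smaller inner product is

$$
\sum_{a'\in\mathbb Z_Q}\Big(u+Q(k_{\ell,a}-k_{\ell,a'})+\mathbf 1[\sigma_\ell(a')<\sigma_\ell(a)]\Big)\equiv\sigma_\ell(a)\pmod Q.\tag{4}
$$

Dilate and translate the points into $\Omega$, and let $\rho_0$ be uniform on them. They share their first coordinate. So the unique optimal plan from $\rho_0$ to $\mu(i,\sigma_\ell,w_\ell,\epsilon)$ matches points in increasing order along $w_\ell$. By (4), the image of $x_{u,a}$ has first coordinate $\mathbf 1[a\in E_i]$, except for a fraction at most $2u_0/N$ of the points.

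Let $J(x)$ be the label $a$ of a point nearest to $x$. The function $\|y-\mathbf 1[J(x)\in E_i]e_1\|^2$ is bounded, and it is continuous near the support of this plan. Its integral is at most $2u_0/N+\epsilon^2$.

Take $N>2u_0/\xi^2$. By (F2) and uniqueness, the optimal plans from $\rho$ converge to those from $\rho_0$ as $\rho\to\rho_0$. There are finitely many targets, so any smooth $\rho$ close enough to $\rho_0$ works. ∎

**Lemma C.5.** *There is $\eta=\eta(m)>0$ with the following property. Let $S_0,\dots,S_m$ be events of probabilities $p_0,\dots,p_m$ in any probability space. If their indicators are within $\eta$ in $L^2$ of a subspace of dimension at most $m$, then*

$$
\mathbb P\big(\mathbf 1_{S_0}\ne\mathbf 1_{S_1}+\mathbf 1_{S_2}\big)\le1/80.
$$

*Proof.* The hypothesis gives a unit vector $a\in\mathbb R^{m+1}$ with $\|\sum_ia_i\mathbf 1_{S_i}\|_{L^2}\le\sqrt{m+1}\,\eta$. Suppose the claim fails along a sequence $\eta\to0$. Pass to a limit in $a$ and in the joint law of the indicators on $\{0,1\}^{m+1}$. We obtain linearly dependent indicators, with the same means, for which the displayed probability is at least $1/80$.

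The patterns of positive probability form a zero-one matrix with $m+1$ columns and rank at most $m$. By Cramer's rule, there is a nontrivial relation $\sum_ia_i\mathbf 1_{S_i}=0$ with integers $|a_i|\le m!$. Taking expectations gives

$$
3a_0+a_1+2a_2+\sum_{i\ge3}a_iG^{2-i}=0.
$$

If the largest $i$ with $a_i\ne0$ were at least $3$, then $G$ would divide $a_i$, which is impossible. So the relation involves only $S_0,S_1,S_2$.

These three events have distinct positive probabilities, so none of $a_0,a_1,a_2$ vanishes. Evaluating the relation on the non-null events $S_0\setminus S_2$ and $S_0\setminus S_1$ gives $a_1=a_2=-a_0$. Thus $\mathbf 1_{S_0}=\mathbf 1_{S_1}+\mathbf 1_{S_2}$ almost surely, a contradiction. ∎

We next show that no base handles both keys. Put $\epsilon_r=(2P)^{-r}$ and $\delta=1/(40P^2)$.

**Lemma C.6.** *Fix an a.c. $\rho$, a direction $w$, and a subspace $V\subset L^2(\rho;\mathbb R^d)$ of dimension at most $m$. There are at most $\delta^{-2}$ integers $r\ge1$ for which all $2(m+1)$ maps $T_{\rho\to\mu(i,\sigma,w,\epsilon_r)}$ lie within $\eta$ of $V$.*

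*Proof.* Write $\langle x\rangle=\langle x,w\rangle$, and let $x_1$ be the first coordinate of $x$. The sets

$$
F_r=\Big\{(x,y):\frac{\epsilon_r}P\,|\langle x-y\rangle|\le|x_1-y_1|\le\epsilon_r|\langle x-y\rangle|\Big\}
$$

are disjoint up to a $\rho\otimes\rho$-null set. So $(\rho\otimes\rho)(F_r)\le\delta^2$ for all but at most $\delta^{-2}$ values of $r$. Fix an $r$ satisfying this bound, write $\epsilon=\epsilon_r$, and suppose that all the maps lie within $\eta$ of $V$. We derive a contradiction.

**Step 1: two disjoint sets.** The first coordinates of the maps are indicators of sets of measure $p_i$. Call these $S_i$ for the key $\mathrm{id}$, and $S_i'$ for the key $\sigma_*$.

Apply Lemma C.5 to $(S_i)_i$, and again with $S_2'$ in place of $S_2$. Outside a set $Y$ of measure at most $1/40$, the sets $S_2$ and $S_2'$ coincide and are disjoint from $S_1$. Include the null sets of (F3) in $Y$, and put $A=S_1\setminus Y$ and $B=S_2\setminus Y$.

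Let $j(x)$ and $j'(x)$ be the indices of the images of $x$ under the maps with $i=2$, for the keys $\mathrm{id}$ and $\sigma_*$ respectively. Then:

- on $A$, the index $j$ is even and $j'\bmod Q<Q/2$;
- on $B$, the index $j$ is odd and $j'\bmod Q\ge Q/2$.

The values of $(j,j')$ split $A\cup B$ into at most $P^2$ pieces, each contained in $A$ or in $B$. Discard the pieces of measure at most $\delta$. The remaining sets satisfy

$$
\rho(A)\ge\tfrac14-\tfrac1{20}=\tfrac15,\qquad\rho(S_2\setminus B)\le\tfrac1{20}.\tag{5}
$$

**Step 2: both keys order $A$ against $B$ in the same way.** Let $x\in A$ and $y\in B$. Monotonicity of the maps with $i=1$ and $i=2$ gives

$$
-\epsilon|\langle x-y\rangle|\le x_1-y_1\le\frac\epsilon P\big(j(x)-j(y)\big)\langle x-y\rangle.\tag{6}
$$

The same holds with $j'$ in place of $j$. In particular, $|x_1-y_1|\le\epsilon|\langle x-y\rangle|$.

If $(x,y)\notin F_r$, it follows that $|x_1-y_1|<\frac\epsilon P|\langle x-y\rangle|$. By (6), the nonzero integers $j(x)-j(y)$ and $j'(x)-j'(y)$ then both have the sign of $\langle x-y\rangle$.

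The product of a piece of $A$ and a piece of $B$ has measure greater than $\delta^2$, so it contains a pair outside $F_r$. The indices are constant on pieces. Therefore

$$
j(x)<j(y)\iff j'(x)<j'(y)\qquad\text{for all }x\in A,\ y\in B.\tag{7}
$$

**Step 3: counting.** For $0\le u<N$, let $A_u=\{x\in A:\lfloor j'(x)/Q\rfloor=u\}$. Let $I_u$ be the smallest interval of integers containing $j(A_u)$.

No value of $j'$ on $B$ lies between two values of $j'$ on $A_u$. By (7), the set $I=\bigcup_uI_u$ is disjoint from $j(B)$.

Each value of $j$ has probability $1/P$, and the odd values in $I$ are taken only on $S_2\setminus B$. By (5), the set $I$ contains at most $P/20$ odd numbers. As a union of at most $N$ intervals, it contains at most $P/20+N$ even numbers. Since $j(A)$ consists of even elements of $I$,

$$
\rho(A)\le\frac1{20}+\frac1Q\le\frac1{20}+\frac18<\frac15.
$$

This contradicts (5). ∎

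**Proof of Theorem 4.2.** Put $\kappa_m=\eta^2/(80(m+1))$, and choose $\xi>0$ with $18\xi^2\le\kappa_m$. Take $N$ large enough for Lemma C.4 and for $\epsilon_1\le\xi$. Given keys $\sigma_1,\dots,\sigma_{2n}$, let $\Theta$ be the law of $\mu(i,\sigma_\ell,w_\ell,\epsilon_r)$, where $(i,\ell,r)$ is uniform on

$$
\{0,\dots,m\}\times\{1,\dots,2n\}\times\{1,\dots,2\delta^{-2}\}.
$$

We first construct a good base and dictionary. Take $\rho$ from Lemma C.4, and put $U_i=T_{\rho\to\mu(i,\sigma_1,w_1,\epsilon_1)}$ for $1\le i\le m$. The map of every datum with $i\ge1$ is within $4\xi$ of $U_i$. Since $E_0$ is the disjoint union of $E_1$ and $E_2$, the map of every datum with $i=0$ is within $6\xi$ of $U_1+U_2$.

The normalized maps $T_i=U_i/\|U_i\|_{L^2(\rho)}$ are optimal transport maps, and $\|U_i\|_{L^2(\rho)}\le\sqrt2$. Hence

$$
L^c_\Theta(\rho,\mathcal T)\le18\xi^2+3c\le4\kappa_m.
$$

Now draw the keys independently and uniformly. Condition on the sample, including its indices, and on the estimator's randomness. At least half of the directions are unobserved, and their keys are still uniform.

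Apply Lemma C.6 to $\hat\rho$, to such a direction, and to the span of $\hat{\mathcal T}$. For at least half of the scales, one of the $2(m+1)$ equally likely pairs $(i,\sigma_\ell)$ has loss at least $\eta^2/2$. Averaged over the keys,

$$
\mathbb E\,L_\Theta^c(\hat\rho,\hat{\mathcal T})\ge\frac12\cdot\frac12\cdot\frac1{2(m+1)}\cdot\frac{\eta^2}2=5\kappa_m.
$$

Some assignment of keys attains this bound, which proves the theorem. ∎

### C.5 Proof of Proposition 4.3

The map $(x_1,\dots,x_m)\mapsto\sum_j\lambda_jx_j$ is linear and $1$-Lipschitz. Thus $d_{\rm cvx}(\gamma_\lambda,\gamma'_\lambda)\le d_{\rm cvx}(\gamma,\gamma')$, and Lemma C.2 gives

$$
\sup_\mu\big|\tilde h^g(\mu,\gamma)-\tilde h^g(\mu,\gamma')\big|\le4\sqrt d\,d_{\rm cvx}(\gamma,\gamma').
$$

Apply Lemma C.1 with $D=md$ to obtain an $\varepsilon$-net of $\mathcal P(\Omega^m)$, for $0<\varepsilon\le1$. The losses take values in an interval of length $d$. Hoeffding's maximal inequality on the net bounds the expected supremum by

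$$
8\sqrt d\,\varepsilon+C_{d,m}\,\varepsilon^{-md/4}n^{-1/2}.
$$

Take $\varepsilon=n^{-2/(md+4)}$. ∎
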